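# Quasiconvex coupled constraint games without equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosen's game with a shared convex constraint has an equilibrium in $\mathbb R^n$ when the losses are continuous and quasiconvex. We ask whether continuity can be relaxed to semicontinuity, and whether finite dimension can be dropped. Both are possible if the constraint is a product or if the losses are convex. We show that neither is possible in general. For semicontinuous losses, existence holds with one variable per player and can fail with two. For continuous losses, we determine exactly which strategy sets guarantee an equilibrium.

**Keywords:** Generalized Nash Equilibrium; Shared Constraints; Quasiconvexity; Discontinuous Games

**MSC (2020):** 91A10, 49J53, 52A07

## 1 Introduction

Consider players $\nu=1,\dots,m$, with $m\ge2$. Player $\nu$ has a non-empty compact convex strategy set $K_\nu$ in a Hausdorff locally convex space. We put $K=\prod_\nu K_\nu$ and write its elements as $x=(x^\nu,x^{-\nu})$. A *coupled game* on $(K_\nu)_\nu$ consists of

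- a closed convex set $\mathfrak X\subset K$ whose projection on each factor is $K_\nu$,
- losses $\theta_\nu:K\to\mathbb R$, each quasiconvex in $x^\nu$.

A point $x\in\mathfrak X$ is an *equilibrium* if, for every $\nu$,
$$\theta_\nu(x)\le\theta_\nu(y,x^{-\nu})\quad\text{whenever }(y,x^{-\nu})\in\mathfrak X .$$
This is the jointly convex generalized Nash equilibrium problem (GNEP) of Rosen [15]. We call the game *continuous* if all its losses are continuous. We call it *semicontinuous* if each $\theta_\nu$ is lower semicontinuous on $K$ and continuous in $x^{-\nu}$ for fixed $x^\nu$.

Existence is classical in two situations.

- **The constraint is a product**, that is, $\mathfrak X=K$. Continuous games have equilibria in any dimension, by Fan [8] and Glicksberg [11]. Semicontinuous games have them by Dasgupta and Maskin [6, Theorem 2] and Reny [14].
- **Each loss is convex in its player's variable.** Rosen [15] treated continuous games in $\mathbb R^n$. Fan's minimax inequality [9], applied to the Nikaidô–Isoda function [13], covers semicontinuous games in any dimension.

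For general coupled games, Facchinei, Fischer and Piccialli [7] and Aussel and Dutta [2] weakened convexity to pseudoconvexity and to semistrict quasiconvexity, respectively. Bueno, Calderón and Cotrina [4, Theorem 3.5] reached quasiconvexity, for losses on $\mathbb R^n$ that are lower and upper pseudocontinuous in $x^\nu$ and continuous in $x^{-\nu}$. See also [5].

Later results keep an openness assumption on the sets of preferred strategies. These sets are open in [16]. In the Banach space theorem of [17] they have interior points, and the constraint maps are lower semicontinuous. Banks and Duggan [3] allow preferences defined only on $\mathfrak X$, under a lower hemicontinuity condition.

The proof in [4] raises a question. Its variational inequality is solvable without upper pseudocontinuity [4, Proposition 3.4]. That hypothesis serves only to show that the solutions are equilibria. Is it needed for existence, given that neither classical situation needs it? The same can be asked of finite dimension. To our knowledge, neither question has been considered.

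We show that both hypotheses are needed.

- There is a semicontinuous two-player game in $\mathbb R^3\times\mathbb R^2$ with no equilibrium. One loss is quadratic in its player's variable, and the other is discontinuous at a single strategy. With $m\ge3$ players having $d$ variables each, all semicontinuous games have equilibria if and only if $d=1$ (Theorem 3.6).
- Suppose that no $K_\nu$ is a point. All continuous games on $(K_\nu)_\nu$ have equilibria if and only if every $K_\nu$ is finite-dimensional, or $m=2$ and one of the two sets is a polytope (Theorem 3.7).

The starting point is known: closed convex functions can be discontinuous on sets that are not polytopes [10], and the sections of $\mathfrak X$ need not be lower semicontinuous [5, Example 3.6]. This alone does not prevent existence, as [4] and [15] show. In our games, one player takes all of a shared resource that is left to him. His strategy thereby reveals a discontinuous function of another player's strategy, and that player's best response always contradicts the value revealed.

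Section 2 contains the convex geometry behind this construction. Section 3 contains the games, the complementary existence results and the two theorems.

## 2 Definitions, Gauges and Preliminary Results

We write $r^+=\max\{r,0\}$, and $\mathbf 1_B$ for the function equal to $1$ on $B$ and $0$ elsewhere. In a Hilbert space, $|\cdot|$ is the norm and $d(\cdot,B)$ is the distance to $B$. A *polytope* is the convex hull of finitely many points.

Besides Berge's maximum theorem, we use three known results.

- **Variational inequalities** [1, Theorem 9.9]. Let $C\subset\mathbb R^n$ be non-empty, compact and convex, and let $T:C\rightrightarrows\mathbb R^n$ have compact graph and non-empty convex values. Then some $x\in C$ and $w\in T(x)$ satisfy $\langle w,y-x\rangle\ge0$ for all $y\in C$.
- **Fixed points** [8, 11]. A set-valued self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point if it has closed graph and non-empty convex values.
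- **Projections** [12]. A compact convex subset of $\mathbb R^n$, $n\ge2$, is a polytope if all its projections on planes are polytopes.

**Lemma 2.1.** *Let $\pi_\nu:K_\nu\to K_\nu'$ be continuous affine surjections. If $(K'_\nu)_\nu$ carries a continuous coupled game without equilibria, then so does $(K_\nu)_\nu$. Convexity of a loss in its player's variable is preserved.*

*Proof.* Let $\pi=\prod_\nu\pi_\nu$, $\mathfrak X=\pi^{-1}(\mathfrak X')$ and $\theta_\nu=\theta'_\nu\circ\pi$. By surjectivity, $\mathfrak X$ projects onto each $K_\nu$, and a profitable feasible deviation from $\pi(x)$ lifts to one from $x$. ∎

Let $C$ be a compact convex subset of a Hilbert space, with $0\in C$. Its *gauge* is
$$\gamma_C(p)=\inf\{r>0:p\in rC\}.$$
It is convex, positively homogeneous and lower semicontinuous. For $r>0$, we have $\gamma_C(p)\le r$ if and only if $p\in rC$. For any non-empty compact convex $C$ we put $\|\cdot\|_C=\gamma_{C-C}$. This is a norm on the span of $C-C$, with closed unit ball $C-C$. Continuity always refers to the Hilbert norm.

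**Lemma 2.2.** *Let $C$ be an infinite-dimensional compact convex subset of a Hilbert space. There is a continuous path $v:[0,1]\to C$ such that*
$$\inf_{s>0}\|v(s)-v(0)\|_C>0 .$$

*Proof.* By Riesz's lemma, $C-C$ is not totally bounded for $\|\cdot\|_C$, and hence neither is $C$. So there are $r\in\,]0,1]$ and points $x_j\in C$ with $\|x_j-x_k\|_C\ge2r$ for $j\ne k$. After passing to a subsequence and translating $C$, we have $|x_j|\to0$ and $0\in C$. After discarding at most one term, $\|x_j\|_C\ge r$ for all $j$.

Fix $j$, and let $y=\lambda x_j+(1-\lambda)x_k$ with $\lambda\in[0,1]$. If $\lambda\le r/2$, then
$$\|y\|_C\ge\|x_k\|_C-\lambda\|x_j-x_k\|_C\ge r/2 .$$
The compact sets $\{\lambda x_j:r/2\le\lambda\le1\}$ and $\frac{r^2}{4}(C-C)$ are disjoint, and $|x_k|\to0$. So for large $k$ we also have $\|y\|_C\ge r^2/4$ for all $\lambda\ge r/2$.

We may therefore pass to a subsequence such that $\|\cdot\|_C\ge r^2/4$ on every segment $[x_j,x_{j+1}]$. Put $v(0)=0$ and $v(1/j)=x_j$, and interpolate linearly. ∎

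A *meter* is a triple $(D,z,\kappa)$, where $D$ is a compact convex subset of a Hilbert space, $\kappa\in\,]0,1]$, and $z:[0,1]\to D$ is a continuous path with
$$z(0)=0\qquad\text{and}\qquad\gamma_D(z(t))\ge\kappa\quad\text{for all }t>0 .$$
We put $z(t)=z(1)$ for $t>1$. The *standard meter* is
$$D_0=\{p\in\mathbb R^2:p_1\ge0,\ p_1^2\le p_2\le1\},\qquad z(t)=(t,t^2),\qquad\kappa=1 .$$
Its gauge is $\gamma_0(p)=\max\{p_2,\,p_1^2/p_2\}$ for $p\in D_0\setminus\{0\}$.

**Lemma 2.3.** *Let $C$ be a non-empty compact convex subset of a Hausdorff locally convex space.*

1. *If $C$ is infinite-dimensional, it has an infinite-dimensional continuous affine image in $\ell^2$.*
2. *If $C$ is not a polytope, there is a meter $(D,z,\kappa)$ such that $D$ is a continuous affine image of $C$.*

*Proof.* 1. Take affinely independent points $x_0,x_1,\dots$ in $C$. For $j\ge1$, the Hahn–Banach theorem gives a continuous linear functional $f_j$ with $f_j(x_i-x_0)=0$ for $i<j$ and $f_j(x_j-x_0)\ne0$. Scale it so that $|f_j|\le2^{-j}$ on $C$. Then $(f_j)_j:C\to\ell^2$ is continuous and affine, and the images of the $x_j$ are affinely independent.

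2. If $C$ is infinite-dimensional, apply Lemma 2.2 to the image $D$ from item 1, and translate $D$ so that the path starts at $0$. Since $D\subset D-D$, we have $\gamma_D\ge\|\cdot\|_D$, so this gives a meter.

Otherwise, $C$ has a planar projection $D$ with infinitely many extreme points. The boundary of $D$ is a simple closed curve, and the extreme points accumulate from one side at some point of it, which we take as origin. So there is an injective path $z:[0,1]\to\partial D$ such that $z(0)=0$, and $z(t)$ is extreme for $t=1$ and for arbitrarily small $t>0$.

Suppose that $\gamma_D(z(t))<1$ for some $t>0$. Then $\lambda z(t)\in D$ for some $\lambda>1$, so no point of $]0,z(t)]$ is extreme. A supporting line at $z(t)$ contains $[0,\lambda z(t)]$, so $[0,z(t)]$ is one of the two boundary arcs from $0$ to $z(t)$. But each of these arcs contains a non-zero extreme point. Hence $(D,z,1)$ is a meter. ∎

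A meter is *operated* by one player, who chooses $p$. The standard meter may also be operated by two players, who choose $p_1$ and $p_2$ respectively. Given $t\in[0,1]$ and $\rho>0$, a *reading* of $(t,\rho)$ is a point $p\in D\cap\rho D$ at which no operator can decrease $|p-z(t)|^2$ by a move of his own within $D\cap\rho D$.

**Lemma 2.4.** *Let $p$ be a reading of $(t,\rho)$.*

1. *If $t=0$, then $p=0$.*
2. *If $t>0$ and $\kappa/4\le\rho<\kappa$, then $\gamma_D(p)=\rho$.*
3. *For each $\tau\in\,]0,1]$ there is $\delta>0$, independent of $(t,\rho,p)$, such that $|p|>\delta$ whenever $t\ge\tau$ and $\kappa/4\le\rho<\kappa$.*

*Proof.* We may assume $\rho\le1$.

With one operator, $p$ is the point of $\rho D$ nearest to $z(t)$, which gives item 1. In the setting of item 2 we have $z(t)\notin\rho D$. If $\gamma_D(p)<\rho$, convexity of $\gamma_D$ would allow a short step from $p$ towards $z(t)$ within $\rho D$, which is impossible. Finally, $|p-z(t)|\le|\rho z(t)-z(t)|$ gives
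$$|p|\ge\rho\,|z(t)|. \tag{1}$$
Item 3 follows because $|z|$ has a positive minimum on $[\tau,1]$.

With two operators, $p_1=\min\{t,\sqrt{\rho p_2}\}$, and $p_2$ is the point of $[p_1^2/\rho,\rho]$ nearest to $t^2$. This gives item 1. It also gives $p_2\ge\min\{t^2,\rho\}$, and hence item 3. If $t>0$ and $\gamma_0(p)<\rho$, then $p_1^2/\rho<p_2<\rho$. This forces $p=(t,t^2)$, whose gauge is $1$, a contradiction. ∎

## 3 GNEPs with and without Equilibria

Fix a meter $(D,z,\kappa)$ and a compact convex subset $K_1$ of a Hilbert space. Suppose we are given

- a continuous linear functional $a$ and a lower semicontinuous convex function $h:K_1\to[0,1]$,
- a continuous path $v:[0,1]\to K_1$ with $v(0)=0$, and a number $c\in\,]0,1]$,
- a compact convex set $B\subset K_1$ and an upper semicontinuous quasiconcave function $\beta:K_1\to[0,1]$ that vanishes outside $B$ but not everywhere.

We impose two conditions.

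**(A)** $\max_{K_1}a=1$, $\ \min_{K_1}a\le-4/\kappa$, $\ a\ge1/2$ on $B$, and $|a(v(s))|\le c/8$ for all $s$.

**(B)** For all $b\in B$, $\lambda\in[0,c]$ and $s>0$,
$$h(\lambda b)\le c\qquad\text{and}\qquad h\big((1-\lambda)v(s)+\lambda b\big)\ge2c .$$

Put $\varepsilon=c/8$, and take $\delta$ from Lemma 2.4 with $\tau=c\varepsilon$. Define
$$\rho(x)=\frac\kappa4\big(3-a(x)-\varepsilon h(x)\big),\qquad\rho_0=\frac\kappa4(3-2\varepsilon-2c\varepsilon),$$
$$t(x)=(a(x)-2\varepsilon)^+,\qquad s(p)=\min\{1,d(p,\rho_0D)\},\qquad F(s)=\operatorname{conv}(\{v(s)\}\cup B).$$
Player 1 chooses $x$, and the remaining one or two players operate the meter. The shared constraint and the losses are
$$
\begin{aligned}
\mathfrak X&=\{(x,p)\in K_1\times D:\gamma_D(p)\le\rho(x)\},\\
\theta_1(x,p)&=d\big(x,F(s(p))\big)-(\delta-|p|)^+\beta(x)+(|p|-\delta)^+\,t(x),\\
\theta_\nu(x,p)&=|p-z(t(x))|^2\qquad(\nu\ne1).
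\end{aligned}\tag{2}
$$

**Proposition 3.1.** *Under (A) and (B), the formulas (2) define a semicontinuous coupled game without equilibria, and $\mathfrak X$ projects onto $K_1$ and onto $D$. The game is continuous if $\beta$ is continuous.*

*Proof.* The set $\mathfrak X$ is closed and convex, because $\gamma_D$ and $h$ are lower semicontinuous and convex. Since $\rho>\kappa/4$ on $K_1$, we have $K_1\times\{0\}\subset\mathfrak X$. At a minimizer $x$ of $a$ we have $\rho(x)\ge1$, so $\{x\}\times D\subset\mathfrak X$.

The set $F(s)$ depends continuously on $s$ in the Hausdorff metric, which gives the continuity assertions. The operators' loss is convex in $p$. If $|p|\ge\delta$, then $\theta_1(\cdot,p)$ is convex. If $|p|<\delta$, we use that $\beta$ vanishes outside $F(s(p))$. The sublevel set of $\theta_1(\cdot,p)$ at height $r$ is then
$$\{x:d(x,F(s(p)))\le r\}\ \text{ if }r\ge0,\qquad\{x:\beta(x)\ge -r/(\delta-|p|)\}\ \text{ if }r<0 .$$
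Both sets are convex, so $\theta_1(\cdot,p)$ is quasiconvex.

Suppose that $(x,p)$ is an equilibrium, and write $t=t(x)$ and $s=s(p)$. Then $p$ is a reading of $(t,\rho(x))$.

*Step 1: $t>0$.* If $t=0$, then $p=0$, so player 1 may choose any point of $K_1$. Since $a(x)\le2\varepsilon<1/2$, we have $\beta(x)=0$ and $\theta_1(x,0)\ge0$. Any $b$ with $\beta(b)>0$ gives him a negative loss, a contradiction.

Thus $a(x)>2\varepsilon$ and $\kappa/4<\rho(x)<\kappa$. By Lemma 2.4, $\gamma_D(p)=\rho(x)$. Since $s=0$ means $\gamma_D(p)\le\rho_0$, we obtain
$$s=0\iff t+\varepsilon h(x)\ge2c\varepsilon . \tag{3}$$

*Step 2: $t<c\varepsilon$ and $x\in F(s)$.* We have $a(v(s))+\varepsilon h(v(s))\le2\varepsilon<a(x)$. Hence $\rho(v(s))>\rho(x)$, and player 1 may move to $v(s)$. His loss there is $0$, so $\theta_1(x,p)\le0$.

As $t>0$, this rules out $|p|>\delta$. The choice of $\delta$ then gives $t<c\varepsilon$. So $a(x)<3\varepsilon<1/2$ and $\beta(x)=0$. The inequality $\theta_1(x,p)\le0$ now says that $x\in F(s)$.

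*Step 3: the contradiction.* Write $x=(1-\lambda)v(s)+\lambda b$ with $b\in B$ and $\lambda\in[0,1]$. Then $3\varepsilon>a(x)\ge-\varepsilon+\lambda/2$, so $\lambda<c$ and (B) applies. If $s=0$, then $h(x)\le c$ and $t+\varepsilon h(x)<2c\varepsilon$. If $s>0$, then $h(x)\ge2c$ and $t+\varepsilon h(x)\ge2c\varepsilon$. Both cases contradict (3). ∎

We will apply Proposition 3.1 in $\mathbb R^3$ and in infinite dimension. To reach dimension two, we split the role of player 1 between two players.

**Proposition 3.2.** *There is a semicontinuous coupled game without equilibria in which two players have two variables each and the remaining one or two players operate the standard meter.*

*Proof.* Player 1 chooses $(a,u)$ and player 2 chooses $(b,w)$. Put
$$\ell=a+b+\tfrac13\gamma_0(u,w),\qquad\rho=\tfrac14(3-\ell),\qquad\rho_0=\tfrac14(3-1.01).$$
Let $\mathfrak X$ be the compact convex set given by
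$$a,b\in[0,1],\qquad(u,w)\in D_0,\qquad p\in D_0,\qquad\gamma_0(p)\le\rho ,$$
and let the strategy sets be its projections. The first two conditions imply $\rho>0$. Define
$$t=\big(0.01-|a-\tfrac12|-|b-\tfrac12|\big)^+,\qquad s=\min\{\tfrac12,d(p,\rho_0D_0)\},$$
and put $e=(1,0)$, $v_1=(0,s)$ and $v_2=(0,4s^2)$. The operators have loss $|p-(t,t^2)|^2$, and
$$
\begin{aligned}
\theta_1&=d\big((a,u),[v_1,e]\big)-(b-\tfrac12)^+\mathbf 1_{\{e\}}(a,u)+(\tfrac12-b)^+a^+,\\
\theta_2&=d\big((b,w),[v_2,e]\big)-(\tfrac12-a)^+\mathbf 1_{\{e\}}(b,w)+(a-\tfrac12)^+b^+ .
\end{aligned}
$$
Semicontinuity and quasiconvexity follow as in Proposition 3.1. Consider an equilibrium.

Suppose that $t=0$. Then $p=0$ and $s=0$. All minimizers of $\theta_1$ over $[0,1]^2$ lie in $[0,1]\times\{0\}$, and this segment is feasible for player 1. Hence $u=0$, with $a=1$ if $b>\frac12$ and $a=0$ if $b<\frac12$. Since $u=0$, the same segment is feasible for player 2. Hence $b=1$ if $a<\frac12$ and $b=0$ if $a>\frac12$. These implications force $a=b=\frac12$, contradicting $t=0$.

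Thus $t>0$. So $a,b\in\,]0.49,0.51[$ and $|a+b-1|<0.01$. In particular $1/4<\rho<1$, and Lemma 2.4 gives $\gamma_0(p)=\rho$. Therefore
$$s=0\iff\ell\ge1.01 . \tag{4}$$

If $w\ge s^2$, player 1 may move to $v_1$, because $(s,w)\in D_0$ and the new value of $\ell$ is at most $b+\frac13<a+b$. His loss at $v_1$ is $0$. As $(a,u)\ne e$, it follows that $(a,u)\in[v_1,e]$. The same reasoning applies to player 2 when $u\le 2s$. Thus
$$w\ge s^2\ \Longrightarrow\ u=(1-a)s,\qquad\qquad u\le2s\ \Longrightarrow\ w=4(1-b)s^2 .$$
At least one hypothesis holds, since $u^2\le w$. Each conclusion implies the other hypothesis. So both conclusions hold.

If $s=0$, then $u=w=0$ and $\ell=a+b<1.01$. If $s>0$, then
$$\gamma_0(u,w)\ge\frac{(1-a)^2}{4(1-b)}>\frac19,$$
so $\ell>0.99+\frac1{27}>1.01$. Both cases contradict (4). ∎

We turn to the cases in which equilibria exist.

**Proposition 3.3.** *A semicontinuous coupled game has an equilibrium if*

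1. *$K_\nu\subset\mathbb R$ for every $\nu$, or*
2. *$m=2$ and $K_2\subset\mathbb R$.*

*Proof.* When $K_\nu\subset\mathbb R$, let $R_\nu$ be the set of $x\in K$ such that $\theta_\nu(y,x^{-\nu})<\theta_\nu(x)$ for some $y\in K_\nu$ with $y>x^\nu$. Define $L_\nu$ in the same way with $y<x^\nu$. These sets are open in $K$ because the game is semicontinuous. They are disjoint by quasiconvexity.

1. We follow [4]. Let $T_\nu$ equal $\{-1\}$ on $R_\nu$, $\{1\}$ on $L_\nu$, and $[-1,1]$ elsewhere. The map $\prod_\nu T_\nu$ has compact graph, so its variational inequality on $\mathfrak X$ has a solution $(x,w)$. A profitable feasible deviation $y$ of player $\nu$ would give $w^\nu(y-x^\nu)<0$, which is impossible.

2. Suppose there is no equilibrium. For $p\in K_2$, let $G(p)$ be the set of pairs $(x,p)\in\mathfrak X$ in which $x$ is a best feasible response to $p$. This set is non-empty, convex and contained in $R_2\cup L_2$, so it lies in exactly one of $R_2$ and $L_2$. Partition $K_2=I_R\cup I_L$ accordingly. The right endpoint of $K_2$ belongs to $I_L$.

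We claim that every $p\in I_R$ satisfies $[p,p+\eta]\subset I_R$ for some $\eta>0$. Take $(x,p)\in G(p)$. Player 2 has a profitable feasible deviation, necessarily to the right. Hence $(x,p')\in\mathfrak X$ for all $p'>p$ close to $p$. If the claim fails, there are $p_k\downarrow p$ and $(x_k,p_k)\in G(p_k)\subset L_2$. For large $k$ we have $\theta_1(x_k,p_k)\le\theta_1(x,p_k)$. So a cluster point $(\bar x,p)\in\mathfrak X$ of this sequence satisfies
$$\theta_1(\bar x,p)\le\lim_k\theta_1(x,p_k)=\theta_1(x,p).$$
Then $(\bar x,p)\in G(p)\subset R_2$. This is impossible, since $R_2$ is open and misses $L_2$.

Symmetrically, every $p\in I_L$ satisfies $[p-\eta,p]\subset I_L$ for some $\eta>0$. Hence $\inf I_L$ belongs to neither $I_R$ nor $I_L$, a contradiction. ∎

The next statement is the continuous case of [4, Theorem 3.5], except that the losses there are given on all of $\mathbb R^n$. We need it for losses given only on $K$. The proof uses the normal cone method of [2, 4] with another normalization.

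**Proposition 3.4.** *A continuous coupled game has an equilibrium if every $K_\nu$ is finite-dimensional.*

*Proof.* Place the origin in the relative interior of $\mathfrak X$, and replace each player's space by the span of $K_\nu$. Then $0\in\operatorname{int}K$. By uniform continuity, for each $r>0$ there is $\omega(r)\in\,]0,1[$ such that
$$\theta_\nu\big((1-\omega(r))y+\omega(r)k,\,x^{-\nu}\big)\le\theta_\nu(y,x^{-\nu})+r$$
for all $\nu$, all $y,k\in K_\nu$ and all $x\in K$. Let $T_\nu(x)$ be the set of vectors $w$ such that, for all $k,y\in K_\nu$ and $r>0$,
$$\langle w,k-x^\nu\rangle\le1, \tag{5}$$
$$\theta_\nu(y,x^{-\nu})<\theta_\nu(x)-r\ \Longrightarrow\ \langle w,y-x^\nu\rangle\le-\omega(r). \tag{6}$$
The map $T=\prod_\nu T_\nu$ has closed graph and convex values.

We check that $T_\nu(x)\ne\emptyset$ for $x\in\operatorname{int}K$. Let $P=\{y\in K_\nu:\theta_\nu(y,x^{-\nu})<\theta_\nu(x)\}$. If $P$ is empty, take $w=0$. Otherwise, separation gives $w\ne0$ with $\langle w,y-x^\nu\rangle\le0$ on $P$. Scale $w$ so that the left side of (5) has maximum $1$, attained at some $k$. If $y$ satisfies the hypothesis of (6), then $(1-\omega(r))y+\omega(r)k\in P$. Hence
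$$(1-\omega(r))\langle w,y-x^\nu\rangle+\omega(r)\le0,$$
and (6) follows.

For $0<\lambda<1$, the set $\lambda\mathfrak X$ is a compact subset of $\operatorname{int}K$, and $T$ is bounded on it by (5). Let $(x_\lambda,w_\lambda)$ solve the variational inequality for $T$ on $\lambda\mathfrak X$. Testing with $0$ gives $\langle w_\lambda,x_\lambda\rangle\le0$. By (5), $\langle w_\lambda,k\rangle\le m$ for all $k\in K$, so $w_\lambda$ is bounded independently of $\lambda$.

Letting $\lambda\to1$ along a subsequence, we obtain a solution $(x,w)$ of the variational inequality on $\mathfrak X$. By (6), no player has a profitable feasible deviation from $x$. ∎

The last case rests on the continuity of sections over a polytope; compare [10] and [5, Proposition 2.8].

**Proposition 3.5.** *A continuous coupled game with two players has an equilibrium if $K_2$ is a polytope.*

*Proof.* The map $S(p)=\{x:(x,p)\in\mathfrak X\}$ has compact graph and non-empty convex values on $K_2$. We check that it is lower semicontinuous.

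Let $x_0\in S(p_0)$, and fix a norm on the span of $K_2$. Since $K_2$ is a polytope, there is $r>0$ such that $q=p_0+r(p-p_0)/|p-p_0|$ lies in $K_2$ for every $p\in K_2\setminus\{p_0\}$. If $\lambda=|p-p_0|/r\le1$ and $y\in S(q)$, then $(1-\lambda)x_0+\lambda y\in S(p)$. These points tend to $x_0$ as $p\to p_0$, because $K_1$ is bounded.

By Berge's theorem, the map
$$(x,p)\longmapsto\operatorname*{arg\,min}_{S(p)}\theta_1(\cdot,p)\times\operatorname*{arg\,min}_{K_2}\theta_2(x,\cdot)$$
has closed graph. Its values are non-empty and convex, so it has a fixed point. This point lies in $\mathfrak X$ and is an equilibrium. ∎

We can now answer the two questions of the introduction.

**Theorem 3.6.** *Let $n_1\ge\dots\ge n_m\ge1$, and consider the semicontinuous coupled games with $K_\nu\subset\mathbb R^{n_\nu}$.*

1. *If $n_1=1$, or if $m=2$ and $n_2=1$, all of them have equilibria.*
2. *If $n_1\ge3$ and $n_2+\dots+n_m\ge2$, or if $n_2\ge2$ and $n_3+\dots+n_m\ge2$, one of them has no equilibrium. Its losses satisfy the semicontinuity and quasiconvexity assumptions on the whole space.*

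*In particular, if $m\ge3$ and every $n_\nu$ equals $d$, existence always holds if and only if $d=1$.*

*Proof.* Item 1 is Proposition 3.3.

For item 2, surplus variables can be fixed at $0$ and surplus players can be given zero loss. So it suffices to treat the dimensions $(3,2)$, $(3,1,1)$, $(2,2,2)$ and $(2,2,1,1)$. Proposition 3.2 gives the last two.

For the first two, take the standard meter, $e=(0,0,1)$, and
$$K_1=D_0\times[-4,1],\qquad a(x)=x_3,\qquad h(x)=\gamma_0(x_1,x_2),$$
$$v(s)=(s,s^2,0),\qquad B=\{e\},\qquad\beta=\mathbf 1_{\{e\}},\qquad c=\tfrac13 .$$
Condition (A) is clear. Condition (B) holds because $h(\lambda e)=0$ and $h((1-\lambda)v(s)+\lambda e)=1-\lambda$ for $s>0$. So Proposition 3.1 applies.

In all four games the formulas for the losses make sense on the whole space, where the verification of semicontinuity and quasiconvexity is unchanged. ∎

**Theorem 3.7.** *Let $K_1,\dots,K_m$, $m\ge2$, be compact convex subsets of Hausdorff locally convex spaces, each with more than one point. The following are equivalent.*

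1. *Every continuous coupled game on $(K_\nu)_\nu$ has an equilibrium.*
2. *Every $K_\nu$ is finite-dimensional, or $m=2$ and one of the two sets is a polytope.*

*When these conditions fail, there is a continuous game without equilibria in which all losses but one are convex in their player's variable.*

*Proof.* Propositions 3.4 and 3.5 show that item 2 implies item 1.

Suppose that item 2 fails, and number the players so that $K_1$ is infinite-dimensional. By Lemma 2.1, we may replace each strategy set by a continuous affine image. By Lemma 2.3, we may thus assume $K_1\subset\ell^2$.

If $m=2$, then $K_2$ is not a polytope, and Lemma 2.3 lets us replace it by the set $D$ of a meter. If $m\ge3$, we map $K_2$ and $K_3$ onto $[0,1]$, which is the projection of $D_0$ on either axis. We map the remaining sets onto points, and let players 2 and 3 operate the standard meter. In both cases we have a meter $(D,z,\kappa)$, and it remains to satisfy (A) and (B) with a continuous $\beta$.

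Take the path $v$ of Lemma 2.2 in $K_1$, and a continuous linear functional $a$ that is not constant on $K_1$. Choose $k\in K_1$ with
$$a(k)-\min_{K_1}a>\frac4\kappa\Big(\max_{K_1}a-a(k)\Big)>0 .$$
Replace $v$ by $(1-\mu)k+\mu v$, with $\mu>0$ so small that these inequalities hold with $v(0)$ in place of $k$. The conclusion of Lemma 2.2 is preserved. Translate $K_1$ so that $v(0)=0$, and scale $a$ so that $\max_{K_1}a=1$. Then $\min_{K_1}a<-4/\kappa$.

Let $h$ be the restriction of $\|\cdot\|_{K_1}$ to $K_1$. It takes values in $[0,1]$, since $0\in K_1$. Choose $c>0$ with $h(v(s))\ge3c$ for all $s>0$. After restricting $v$ to an initial interval and reparametrizing, we have $|a(v(s))|\le c/8$ for all $s$. Put
$$B=\{x\in K_1:a(x)\ge\tfrac12\},\qquad\beta=(a-\tfrac12)^+ .$$
Then $\beta$ is continuous and quasiconcave, and (A) holds. For $b\in B$, $\lambda\in[0,c]$ and $s>0$, we have $h(\lambda b)\le\lambda\le c$ and
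$$h\big((1-\lambda)v(s)+\lambda b\big)\ge h(v(s))-\lambda\|v(s)-b\|_{K_1}\ge2c .$$
This is (B), and Proposition 3.1 gives the required game. ∎

**Remark 3.8.** Theorem 3.6 shows that upper pseudocontinuity cannot be removed from [4, Theorem 3.5]. It also shows that [6, Theorem 2] does not extend to Rosen's setting. Theorem 3.7 shows that the Fan–Glicksberg existence theorem does not extend either. It applies, for example, to the Hilbert cube, to the weakly compact unit ball of $L^2[0,1]$, and to the probability measures on $[0,1]$ with the weak\* topology.

**Remark 3.9.** Theorem 3.6 does not decide the dimensions $(2,2)$, $(2,2,1)$, and $(2,1,\dots,1)$ with $m\ge3$. It decides all others. We also do not know whether every semicontinuous game has an equilibrium when $\mathfrak X$ is a polytope.

We end by writing out the two-player game of Theorem 3.6.

**Example 3.10.** Let
$$\mathfrak X=\Big\{(x,p)\in\big(D_0\times[-4,1]\big)\times D_0:\ x_3+\tfrac1{24}\gamma_0(x_1,x_2)+4\gamma_0(p)\le3\Big\}.$$
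With $e=(0,0,1)$, $t=(x_3-\frac1{12})^+$ and $s=\min\{1,d(p,\frac{13}{18}D_0)\}$, put
$$
\begin{aligned}
\theta_1(x,p)&=d\big(x,[(s,s^2,0),e]\big)-\big(\tfrac1{300}-|p|\big)^+\mathbf 1_{\{e\}}(x)+\big(|p|-\tfrac1{300}\big)^+t,\\
\theta_2(x,p)&=(p_1-t)^2+(p_2-t^2)^2 .
\end{aligned}
$$
Here $\tau=1/72$, so $\delta=1/300$ is admissible by (1). Both losses are jointly continuous at every point with $x\ne e$. The game satisfies every hypothesis of [4, Theorem 3.5] except upper pseudocontinuity of $\theta_1(\cdot,p)$ at the single strategy $e$, and it has no equilibrium.
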